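# Learning Uniswap Liquidity Profiles: Tight Regret Bounds for Moderate Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liquidity providers on Uniswap v3 choose the price ranges in which their funds are traded. Bar-On and Mansour modeled this choice as an online learning problem, and obtained regret $O(\sqrt{T\ln N})$ over $T$ steps against the best of $N$ ranges centered at the spot price. We ask how far this guarantee can be strengthened in their model. Our benchmark is the best fixed split of the funds among all $N$ ranges, which can beat every single range by $\Omega(T)$. When the fee return of the narrowest range is at most a constant per step, we obtain regret $O(T^{1/5})$ against this benchmark, for every $N$ and arbitrary price changes. The strategy needs no tuning, but is not computationally efficient. We prove a matching lower bound for fine enough price grids. More generally, for caps on the fee return between $T^{-1/3}$ and $T^{1/3}$, we determine the minimax regret up to constant factors, under the original volume bound and provided two scale parameters exceed an absolute constant. It has three phases, in which it grows like a fifth root, a squared logarithm and a logarithm.

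## 1 Introduction

Automated Market Makers let traders exchange tokens with a pool funded by *liquidity providers* (LPs). In Uniswap v3 [2], an LP attaches a price range to each deposit. A narrow range collects more fees while it contains the price, and loses more when the price moves.

Bar-On and Mansour [4] studied this trade-off with no stochastic assumptions. In each of $T$ steps, their LP splits its funds among $N$ nested ranges centered at the current price. Using exponential weights, it earns a logarithmic reward within $23\sqrt{T\ln N}$ of the best single range, provided price changes and volumes are bounded.

Against a single range, a classical device already gives regret $\ln N$: divide the initial funds equally among the ranges and never transfer between them. But the LP plays splits, so it is natural to compare it with the best fixed split, which we call the best *liquidity profile*. Against this benchmark the algorithm of [4] has linear regret (Example 1). General portfolio algorithms give $O(N\ln T)$ [7,8], or $O(\sqrt{T\ln N})$ for bounded returns [11]. On the finest grid of [4], $N=34{,}659$.

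We show that the regret can be much smaller, and we find its limit. Let $d$ be the ratio between adjacent grid prices, $\gamma$ the fee tier, and $u_t$ the volume relative to the pool's virtual reserves. Up to a constant factor, $\nu_t=\gamma u_t/\ln d$ is the fee return of the narrowest range when it stays active. Theorem 1 gives a single strategy whose regret, on every sequence, is

$$O\big(V^{1/5}+\ln(T+1)\big),\qquad V=\sum_{t=1}^T(\nu_t^2+\gamma u_t).$$

The price changes do not appear in this bound, and may be arbitrarily large.

For the lower bound, cap the volume by $\gamma u_t\le\phi$, where $0<\phi\le2$, and put

$$\nu=\frac{\phi}{\ln d},\qquad M=\frac{\sqrt\phi}{\ln d},\qquad D=(T\nu^2)^{1/5}.\tag{1}$$

Up to a constant, $M$ is the price change, in grid intervals, whose impermanent loss equals one step of fees. If $T^{-1/3}\le\nu\le T^{1/3}$ and $\min(D,M)\ge400$, the minimax regret is as follows (Corollary 1).

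| Regime | Minimax regret |
|---|---|
| $D\le M$ | $\Theta\big((T\nu^2)^{1/5}\big)$ |
| $D>M$ and $M\ln(eD/M)\le N$ | $\Theta\big(M\ln^2(eD/M)\big)$ |
| $D>M$ and $M\ln(eD/M)>N$ | $\Theta\big(N\ln(eD/M)\big)$ |

The hard sequences have a constant volume, known in advance. In the first regime they also meet the price and volume conditions of the main theorem of [4]. That regime lasts until $T=\sqrt\phi/\ln^3d$, which is about $6\cdot10^9$ steps at the average USDT/USDC volume reported there.

### 1.1 Related Work

Fan et al. [9] and Goyal et al. [10] optimize the distribution of liquidity over prices under a stochastic belief, and Cartea et al. [5] optimize ranges in a diffusion model. Abernethy and Kale [1] and Cesa-Bianchi et al. [6] bound the regret of market makers who post orders. We know of no published regret lower bound in the model of [4].

Our strategy is Cover's universal portfolio [7,8] with a special prior. The link between portfolios and Shtarkov's sum [17] is due to Ordentlich and Cover [13]. We bound that sum by a volume argument in the style of Rissanen [15].

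Profiles are monotone sequences, so the closest results concern monotone classes. Kotłowski et al. [12] proved regret $T^{1/3}$, up to logarithms, for online isotonic regression. We borrow their observation that rounding the optimum without splitting its level sets has only a second-order cost. Shamir [16] found the exponent $1/3$ for coding monotone sources. Integer partitions, which we use to discretize profiles, were used in universal coding by Orlitsky et al. [14]. Our exponent is smaller because a wider range earns less per unit of funds. The main additional difficulty is impermanent loss, which can be far larger than the fees.

### 1.2 Outline

Section 2 recalls the return of a Uniswap position, and Section 3 defines the learning problem. Section 4 studies the best static profile. Section 5 gives the adaptive strategy, Section 6 proves the lower bound, and Section 7 concludes.

## 2 Uniswap Overview

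A pool trades token A against token B, and wealth is measured in token B. Fix $1<d<2$, and write $\delta=\ln d$ and $N=\lfloor\log_d32\rfloor$. In step $t$ the price moves from $p_t$ to $p_td^{\rho_t}$, where $\rho_t\in\mathbb R$. The relative volume is $u_t\ge0$. We write $\phi_t=\gamma u_t$, so $\nu_t=\phi_t/\delta$.

A position of *width* $n$ (the concentration controller of [4]) provides liquidity in $[p_td^{-n},p_td^n]$. By [4, Eq. 3], one step multiplies its value by

$$R_t(n)=\begin{cases}\dfrac{1+d^{n/2}}2&\rho_t>n,\\[2mm] d^{\rho_t}\,\dfrac{1+d^{n/2}}2&\rho_t<-n,\\[2mm] \dfrac{2d^{\rho_t/2}-d^{-n/2}(1+d^{\rho_t})+2\phi_t}{2(1-d^{-n/2})}&|\rho_t|\le n.\end{cases}\tag{2}$$

Let $c(z)=1-e^{-z/2}$, $c_n=c(n\delta)$ and $\omega_j=c_j-c_{j-1}$. Concavity and direct integration give

$$\frac z5\le c(z)\le\frac z2\quad(0\le z\le\ln32),\qquad \int_a^b(1-e^{z-b})\,dc(z)=e^{-a/2}c(b-a)^2\quad(a\le b).\tag{3}$$

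## 3 Online Learning Model

Define $E_n\in\mathbb R^N$ by $(E_n)_j=\mathbf 1[j\le n]/c_n$. A *profile* is a convex combination $L=\sum_{n\le N}\pi_nE_n$, where $\pi_n$ is the fraction of the funds given to width $n$. The entry $L_j$ is proportional to the liquidity in the $j$-th interval on either side of the spot price. We set $L_j=0$ for $j>N$.

Every nonincreasing nonnegative vector $L$ equals $\sum_n\pi_nE_n$ with $\pi_n=c_n(L_n-L_{n+1})$. Its *cost* is $\sum_n\pi_n=\sum_j\omega_jL_j$, and it *uses* width $n$ if $\pi_n>0$. Profiles are exactly such vectors of cost one.

In each step the LP picks a profile $L^{(t)}$ and then observes $(\rho_t,u_t)$. Put $R_t(L)=\sum_n\pi_nR_t(n)$ and $G_T(L)=\sum_t\ln R_t(L)$. The *regret* is

$$\max_LG_T(L)-\sum_{t=1}^T\ln R_t(L^{(t)}).$$

Let $\mathcal R_T(\phi)$ be the minimax expected regret of randomized strategies, over fixed sequences with $\phi_t\le\phi$ for all $t$. With the notation (1), define

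$$Y=\min(D,M),\qquad\Lambda=\ln(eD/Y),\qquad\Psi=\Lambda\min(Y\Lambda,N).$$

For $\phi\le2$ we have $M\le\sqrt2/\delta\le N$, so $\Psi$ is the quantity in the table above.

### 3.1 Assumptions

We keep the simplifications of [4]. Re-investment is free, the LP does not affect prices or relative volumes, and a position earns all of a step's fees or none. We allow $d$ arbitrarily close to $1$. All implicit constants are absolute unless stated otherwise.

### 3.2 Reward Function

We separate the return into the value of holding the tokens, the fees, and the impermanent loss. Put $x_t=\rho_t\delta$, $j_t=\max(1,\lceil|\rho_t|\rceil)$, and

$$h_t=\frac{1+e^{x_t}}2,\qquad \ell_t(z)=\frac{\max(1,e^{x_t})}2\big(1-e^{z-|x_t|}\big)_+,\qquad\lambda_{t,j}=\int_{(j-1)\delta}^{j\delta}\ell_t\,dc.$$

Note that $\ell_t$ is nonnegative and nonincreasing.

**Lemma 1.** *Every profile satisfies*

$$R_t(L)=h_t+\phi_tL_{j_t}-\sum_j\lambda_{t,j}L_j\ \ge\ \min(1,e^{x_t}).$$

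*Proof.* By linearity, take $L=E_n$. The claimed identity is

$$R_t(n)=h_t+\frac1{c_n}\Big(\phi_t\mathbf 1[j_t\le n]-\int_0^{n\delta}\ell_t\,dc\Big).\tag{4}$$

If $|\rho_t|\le n$, the integral is $(e^{x_t/2}-1)^2/2$ by (3). Otherwise it is $\frac12\max(1,e^{x_t})\,c_n(1-e^{n\delta/2-|x_t|})$. Substituting gives (2). Finally, (4) is at least $h_t-\ell_t(0)=\min(1,e^{x_t})$. ∎

## 4 Static Strategies

### 4.1 Profiles and Single Ranges

We first check that profiles are a stronger benchmark.

**Example 1.** Let $\phi_t=\delta$, and let $\rho_t$ repeat the pattern $+1,+1,-2$. By (4), uniformly in $n$,

$$R_t(n)=1+\tfrac2n\mathbf 1[|\rho_t|\le n]+O(\delta).$$

Up to $O(\delta)$, one period multiplies the funds by $9$ under width $1$, and by at most $8$ under any other width. The profile $\frac23E_1+\frac13E_2$ multiplies them by $(8/3)^2(4/3)=256/27$. For a fixed small $\delta$ and $T$ divisible by $3$, its reward therefore exceeds that of every width by at least $T/60$.

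The algorithm of [4] has learning rate $\eta=\sqrt{\ln N/(128T)}$. At step $t$ it puts weight $O(Ne^{-\Omega(\eta t)})$ outside width $1$. For fixed $d$ its reward is thus $G_T(E_1)+o(T)$, and its regret is linear.

### 4.2 The Best Profile

Fix a sequence. If $|\rho_t|>N$, replace that step by a change of $\pm N$ in the same direction, with zero volume. By (2), this multiplies all the returns of the step by a common factor, so the differences $G_T(L)-G_T(L')$ are unchanged. For the rest of this section we may therefore assume $|\rho_t|\le N$. Lemma 1 then gives $R_t\ge1/32$.

Put $n_0=\min(N-1,\lfloor\sum_t\nu_t\rfloor+1)$, so that $n_0\le1+\sqrt{TV}$. Let $L^*$ maximize $G_T$ among the profiles that use only widths in $\{1,\dots,n_0\}\cup\{N\}$.

**Lemma 2.** $G_T(L^*)\ge\max_LG_T(L)-160$.

*Proof.* We may assume $n_0\ge\sum_t\nu_t$, since otherwise all widths are allowed. Because $\ell_t$ is nonincreasing, (3) and (4) give $R_t(N)\ge R_t(n)-5\nu_t/n_0$ for $n>n_0$. Moving the funds of these widths to width $N$ loses at most $32\sum_t5\nu_t/n_0\le160$. ∎

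Let $n^*$ be the largest width other than $N$ used by $L^*$, or $0$ if there is none. Put

$$w=n^*\delta,\qquad q_t=1/R_t(L^*)\le32,\qquad s_t=\min(|\rho_t|,n^*).$$

From the definition of $\ell_t$, for $0\le z\le w$,

$$\ell_t(z)-\ell_t(w)=\frac{\kappa_t}2\big(1-e^{z-s_t\delta}\big)_+,\qquad \kappa_t=\min(1,e^{x_t})\,e^{s_t\delta}\in[\tfrac1{32},32].\tag{5}$$

The next lemma is what removes prices from the regret bound. If using width $n^*$ is optimal, the fees must pay for the price changes truncated at $n^*$.

**Lemma 3.** *With $C_0=10^4$, every integer $m\ge0$ satisfies*

$$\delta\sum_tq_t(s_t-m)_+^2\le C_0\sum_tq_t\nu_t\mathbf 1[s_t\ge m].$$

*Proof.* The left side vanishes for $m\ge n^*$, so let $m<n^*$. Put $F=\sum_tq_t\ell_t$ and

$$\Gamma(n)=\sum_tq_t\phi_t\mathbf 1[j_t\le n]-\int_0^{n\delta}F\,dc.$$

By (4), the derivative of $G_T$ with respect to $\pi_n$ at $L^*$ is $\sum_tq_th_t+\Gamma(n)/c_n$. By optimality there is a real $\theta$ such that $\Gamma(n)\le\theta c_n$ for every allowed width, with equality for the widths used. This also holds for $n=0$.

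Compare $n^*$ with $N$. Since $F$ is nonincreasing,

$$\theta(c_N-c_{n^*})\ge\Gamma(N)-\Gamma(n^*)\ge-F(w)(c_N-c_{n^*}),$$

so $\theta\ge-F(w)$. Comparing $n^*$ with $m$ now gives $\Gamma(n^*)-\Gamma(m)\ge-F(w)(c_{n^*}-c_m)$. Equivalently,

$$\int_{m\delta}^w\big(F(z)-F(w)\big)\,dc(z)\le\sum_tq_t\phi_t\mathbf 1[m<j_t\le n^*].$$

The right side is at most $\delta\sum_tq_t\nu_t\mathbf 1[s_t\ge m]$. By (3) and (5), the left side equals

$$\sum_tq_t\frac{\kappa_t}2e^{-m\delta/2}c\big((s_t-m)_+\delta\big)^2\ \ge\ \frac{\delta^2}{64\cdot\sqrt{32}\cdot25}\sum_tq_t(s_t-m)_+^2.$$

The denominator is less than $C_0$. ∎

We turn this into moment bounds, as in the proof of Doob's $L^2$ inequality. Let $\xi_t=\nu_t+\delta s_t^2$.

**Lemma 4.** *(a) We have $\sum_tq_t\xi_t^2=O(V)$.*

*(b) Suppose $\phi_t\le\phi$ for all $t$ and $M\ge1$, and put $b=\lceil150M\rceil$. For every integer $k\ge0$,*

$$\sum_{t:\,s_t\ge kb}q_t\xi_t^2=O\big(T\nu^22^{-k/2}\big).$$

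*Proof.* (a) Every $s\ge0$ satisfies

$$s^4\le4s^2+81\sum_{m\ge1}m(s-m)_+^2.$$

This is clear for $s\le2$. For $s>2$ and $r=\lfloor s\rfloor$, the sum is at least $r^2(r^2-1)/12\ge r^4/16\ge s^4/81$.

Let $X=\delta^2\sum_tq_ts_t^4$. Apply Lemma 3 to each term, and use $\sum_{1\le m\le s}m\le s^2$:

$$X\le4C_0\sum_tq_t\phi_t+81C_0\,\delta\sum_tq_t\nu_ts_t^2.$$

By Cauchy–Schwarz and $q_t\le32$, the right side is $O(V+\sqrt{XV})$. Hence $X=O(V)$, which proves (a).

(b) Let $Q(m)=\sum_tq_t\mathbf 1[s_t\ge m]$. Lemma 3 gives $\delta b^2Q(m+b)\le C_0\nu Q(m)$. Since $\nu=\delta M^2$, we get $Q(m+b)\le Q(m)/2$, and so $Q(ib)\le32T2^{-i}$. If $s_t<(i+1)b$, then $\xi_t=O((i+1)^2\nu)$. The sum in (b) is therefore $O\big(T\nu^2\sum_{i\ge k}(i+1)^42^{-i}\big)$, as required. ∎

### 4.3 Rounding

Let $\mathcal A(n,K)$ be the set of integer sequences $a_1\ge\dots\ge a_n\ge0$ with $\sum_j(a_j-1)_+\le5K$, padded with zeros to length $N$.

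**Lemma 5.** *Let $1\le n\le N$ and $K\ge1$ be integers.*

*(a) $\ln|\mathcal A(n,K)|=O\big(\min\{\sqrt K+\ln n,\ n\ln(2+K/n^2)\}\big)$.*

*(b) Let $L$ be a nonnegative combination of $E_1,\dots,E_n$ of cost at most one. There is a nonnegative combination $\tilde L$ of three members of $\mathcal A(n,K)$ that has the same cost and first entry as $L$, uses only widths used by $L$, and satisfies $\|\tilde L-L\|_\infty\le1/(\delta K)$.*

*Proof.* (a) A sequence is determined by its number of nonzero entries and the partition with parts $(a_j-1)_+$. An integer $m$ has at most $e^{\pi\sqrt{2m/3}}$ partitions [3, Chapter 14], which gives the first bound.

For the second, the numbers $a_j+n+1-j$ are distinct positive integers with sum at most $5K+2n^2$. Hence

$$|\mathcal A(n,K)|\le\frac1{n!}\binom{5K+2n^2}{n}\le\big(e^2(2+5K/n^2)\big)^n.$$

(b) Draw one uniform $U\in[0,1)$ and put $a_j=\lfloor\delta KL_j+U\rfloor$. By (3), $\sum_jL_j=\sum_i\pi_i\,i/c_i\le5/\delta$, so $a\in\mathcal A(n,K)$. The vector $a/(\delta K)$ is within $1/(\delta K)$ of $L$. It uses no new width, because $L_j=L_{j+1}$ implies $a_j=a_{j+1}$. Its expectation is $L$. By Carathéodory's theorem in the plane, some convex combination of three outcomes has the cost and first entry of $L$. ∎

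**Lemma 6.** *For integers $1\le J\le N$ and $K,K'\ge1$, there is a profile $\tilde L$ that is a nonnegative combination of $E_N$, three members of $\mathcal A(J,K)$ and three members of $\mathcal A(n_0,K')$, with*

$$G_T(L^*)-G_T(\tilde L)=O\Big(\frac1{K^2}\sum_tq_t\xi_t^2+\frac1{K'^2}\sum_{t:\,s_t>J}q_t\xi_t^2\Big).$$

*Proof.* Split $L^*$ into three parts: width $N$, the other widths up to $J$, and the rest. Keep the first part. Apply Lemma 5(b) to the second with $(J,K)$, and to the third with $(n_0,K')$. The sum $\tilde L$ is a profile.

The difference $\Delta=\tilde L-L^*$ vanishes beyond $n^*$, and $\sum_j\omega_j\Delta_j=0$. The third part is constant on $j\le J$ before and after rounding, and its first entry is preserved. Thus

$$\delta|\Delta_j|\le1/K+\mathbf 1[j>J]/K'.$$

Let $\varepsilon_t=R_t(\tilde L)-R_t(L^*)$. Since $\sum_j\omega_j\Delta_j=0$, Lemma 1 gives

$$\varepsilon_t=\phi_t\Delta_{j_t}-\sum_{j\le n^*}\Delta_j\int_{(j-1)\delta}^{j\delta}\big(\ell_t(z)-\ell_t(w)\big)\,dc(z).$$

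By (3) and (5), the integrals are nonnegative and sum to $\frac{\kappa_t}2c(s_t\delta)^2\le4s_t^2\delta^2$. Only indices $j\le\min(j_t,n^*)$ contribute to $\varepsilon_t$, and these are at most $J$ when $s_t\le J$. Therefore

$$|\varepsilon_t|\le4\xi_t\big(1/K+\mathbf 1[s_t>J]/K'\big).$$

By optimality, $\sum_tq_tR_t(n)$ is the same for all widths used by $L^*$. As $\tilde L$ uses no others, $\sum_tq_t\varepsilon_t=0$. Finally,

$$\ln\frac{R_t(\tilde L)}{R_t(L^*)}\ge\frac{\varepsilon_t}{R_t(\tilde L)}=q_t\varepsilon_t-\frac{q_t\varepsilon_t^2}{R_t(\tilde L)}\ge q_t\varepsilon_t-32q_t\varepsilon_t^2.$$

Summing over $t$ proves the lemma. ∎

## 5 Adaptive Strategy

At resolution $K$, identifying a rounded profile costs about $\sqrt K$, and the rounding loses $O(V/K^2)$. These terms balance at $V^{1/5}$. The LP does not know $V$, so it mixes over all resolutions.

A *random staircase* is drawn as follows. Choose $n\le N$ with probability proportional to $1/(n(n+1))$, and $K\ge1$ with probability $1/(K(K+1))$. Choose a uniform member of $\mathcal A(n,K)$ and scale it to cost one. If it is zero, take $E_N$ instead.

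> **Algorithm 1: Staircase Mixture Strategy**
>
> **Initialize:** Define a random profile $L$. With probability $1/2$, it is uniform on $\{E_1,\dots,E_N\}$. Otherwise it is a convex combination of $E_N$ and six independent random staircases, with weights uniform on the simplex.
>
> **For** $t=1,2,\dots$: provide liquidity according to
> $$L^{(t)}=\frac{\mathbb E\big[L\,e^{G_{t-1}(L)}\big]}{\mathbb E\big[e^{G_{t-1}(L)}\big]}.$$

Since $R_t$ is linear in the profile, the total reward telescopes to $\ln\mathbb E\,e^{G_T(L)}$. We use one known bound.

**Lemma 7** (Cover and Ordentlich [8]). *Let $z_1,\dots,z_T\in\mathbb R_{\ge0}^k$, and let $\alpha$ be uniform on the probability simplex. Then*

$$\mathbb E\prod_t\langle\alpha,z_t\rangle\ge(T+1)^{-(k-1)}\max_\alpha\prod_t\langle\alpha,z_t\rangle.$$

**Theorem 1.** *For every $T$ and every sequence of price changes and volumes, Algorithm 1 satisfies the following.*

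*(a) Its reward is at least $\max_nG_T(E_n)-\ln(2N)$.*

*(b) Its regret is $O(V^{1/5}+\ln(T+1))$.*

*(c) If $\phi_t\le\phi\le2$ for all $t$ and $M\ge1$, its regret is $O(\Psi+\ln(T+1))$.*

*Proof.* Part (a) holds because each $E_n$ has prior probability at least $1/(2N)$.

The regret does not change when the returns of a step are multiplied by a common factor, so we may assume $|\rho_t|\le N$ as in Section 4.2. Restrict the expectation $\mathbb E\,e^{G_T(L)}$ to the event that the six staircases are those of Lemma 6, and apply Lemma 7 with $k=7$. By Lemmas 2, 4(a) and 6, the regret is at most a constant times

$$\ln\big((T+1)JKn_0K'\big)+\ln|\mathcal A(J,K)|+\ln|\mathcal A(n_0,K')|+\frac V{K^2}+\frac1{K'^2}\sum_{t:\,s_t>J}q_t\xi_t^2.\tag{6}$$

For (b), take $J=n_0$, $K=\lfloor V^{2/5}\rfloor+1$ and $K'=1$. The last sum is empty. The claim follows from the first bound in Lemma 5(a) and $n_0\le1+\sqrt{TV}$.

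For (c), $M\ge1$ gives $\phi\le\nu^2$, so $V\le2D^5$. If $D\le M$, part (b) suffices. Otherwise, with $b$ as in Lemma 4, take

$$J=\min(\lceil15\Lambda\rceil b,N),\qquad K=\lceil D^{5/2}M^{-1/2}\rceil,\qquad K'=\lceil M^2\rceil.$$

Then $M\le J=O(\min(M\Lambda,N))$ and $V/K^2=O(M)$. The last sum in (6) is empty if $J=N$. Otherwise it is $O(D^5e^{-5\Lambda})=O(M^5)$ by Lemma 4(b), so the last term is $O(M)$.

Since $K/J^2\le2(D/M)^{5/2}$, Lemma 5(a) gives

$$\ln|\mathcal A(J,K)|=O(J\Lambda),\qquad\ln|\mathcal A(n_0,K')|=O(M+\ln n_0).$$

All remaining logarithms, including $\ln n_0$, are $O(\ln(T+1)+\ln J+\Lambda)$. The total is $O(J\Lambda+\ln(T+1))$, and $J\Lambda=O(\Psi)$. ∎

## 6 Lower Bound

Fix $\phi\le2$ with $M\ge1$, and an integer $2\le J\le\log_d2$. We use sequences with $\phi_t=\phi$ and $\rho_t\in\{-1,\dots,-J\}$.

By Lemma 1, the return of a profile under the change $-j$ is

$$R^{(j)}(L)=h_j+\sum_{i\le J}A_{ji}L_i,\qquad h_j=\frac{1+d^{-j}}2,\qquad A_{ji}=\phi\mathbf 1[i=j]-\lambda_{ji}.$$

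Here $\lambda_{ji}=0$ for $i>j$, and $0\le\lambda_{ji}\le(j-i+1)\delta^2/4$ for $i\le j$. So $A$ is lower triangular, with diagonal entries at least $3\phi/4$.

We first find a distribution of price changes under which the widths $1,\dots,J$ all have the same expected return.

**Lemma 8.** *There are a probability vector $\mu\in\mathbb R^J$ and a number $0<g\le5\nu/J$ such that*

$$\mu^\top A=g\,(\omega_1,\dots,\omega_J),\qquad\min_j\mu_j\ge\frac{e^{-2J/M}}{3J}.$$

*Proof.* The equations are

$$\phi\mu_i=g\omega_i+\sum_{j\ge i}\lambda_{ji}\mu_j.\tag{7}$$

Solving them with $g=1$, from $i=J$ downward, gives a positive vector. Rescale $\mu$ and $g$ so that $\sum_i\mu_i=1$. Summing (7) gives $gc_J\le\phi$, so $g\le5\nu/J$ by (3). Also, since $J\delta\le\ln2$,

$$\mu_i\ge g\omega_i/\phi\ge g\omega_1/(\sqrt2\,\phi).$$

Put $r=e^{2/M}$. As $M\ge1$, we have $1-1/r\ge(1-e^{-2})/M$, and hence

$$\frac{\delta^2}4\sum_{k\ge0}(k+1)r^{-k}=\frac{\delta^2}{4(1-1/r)^2}\le\frac\phi2.$$

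Let $i$ maximize $\mu_ir^i$. Then $\mu_j\le\mu_ir^{i-j}$ for all $j$, so (7) gives $\phi\mu_i\le g\omega_1+\phi\mu_i/2$. It follows that $\mu_j\le2g\omega_1r^J/\phi$ for all $j$. The largest entry of $\mu$ is thus at most $3r^J$ times the smallest, and it is at least $1/J$. ∎

**Lemma 9.** *Every strategy has, on one of these sequences, expected regret at least*

$$\frac{J-1}2\left(\ln\frac{T\nu^2}{625\,J^3(J+5\nu)^2}-\frac{4J}M\right)-\ln2.$$

*Proof.* Let $Z=\mu^\top h+g\le1+5\nu/J$, and define $P_L(j)=\mu_jR^{(j)}(L)/Z$. By Lemma 8,

$$\sum_jP_L(j)=\frac{\mu^\top h+g\sum_{i\le J}\omega_iL_i}Z\le1,$$

with equality when $L$ uses only widths up to $J$. These profiles therefore give a simplex $\mathcal S$ of probability distributions, with vertices $P_{E_1},\dots,P_{E_J}$.

*Reduction to Shtarkov's sum.* Index the sequences by $\mathbf j\in\{1,\dots,J\}^T$. Let $W(\mathbf j)$ be the strategy's expected final wealth, starting from one unit. Summing over the steps from last to first gives

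$$\sum_{\mathbf j}W(\mathbf j)\prod_t\frac{\mu_{j_t}}Z\le1.$$

Let $\mathcal R$ be the strategy's largest expected regret on these sequences. By Jensen's inequality, $W(\mathbf j)\ge e^{-\mathcal R}\max_L\prod_tR^{(j_t)}(L)$. Hence

$$e^{\mathcal R}\ge S:=\sum_{\mathbf j}\max_{P\in\mathcal S}\prod_tP(j_t).$$

*Reduction to a volume.* Identify a distribution with its first $J-1$ coordinates. The empirical distribution of $T$ samples from $P$ has expected squared Euclidean distance at most $1/T$ from $P$. With probability at least $1/2$, it is therefore within $\sqrt{2/T}$ of $P$.

Integrate this inequality over $P\in\mathcal S$. Each $\mathbf j$ contributes at most its term in $S$ times the volume $\beta$ of a ball of radius $\sqrt{2/T}$. Thus $S\beta\ge\operatorname{vol}(\mathcal S)/2$. The unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so

$$\beta\le\Big(\frac{8\pi e}{JT}\Big)^{(J-1)/2}.$$

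*Computing the volume.* Restrict $\omega$ and $E_1,\dots,E_J$ to their first $J$ coordinates. Let $E$ be the triangular matrix with columns $E_n$. Since $\omega^\top E_n=1$, the vertices of $\mathcal S$ are the columns of

$$H=Z^{-1}\operatorname{diag}(\mu)\,(A+h\omega^\top)\,E.$$

These columns sum to one, so $\operatorname{vol}(\mathcal S)=|\det H|/(J-1)!$. Lemma 8 gives $\omega^\top A^{-1}=\mu^\top/g$, and hence

$$\det(A+h\omega^\top)=(1+\mu^\top h/g)\det A=\frac Zg\det A.$$

Consequently,

$$\det H=\frac{\mu_1A_{11}}{gc_1}\prod_{j=2}^J\frac{\mu_jA_{jj}}{Zc_j}\ \ge\ \left(\frac{\nu e^{-2J/M}}{3J(J+5\nu)}\right)^{J-1}.$$

Here the first factor is at least one by (7), and we used $A_{jj}/c_j\ge\nu/J$. With $(J-1)!\le J^{J-1}$, we conclude that

$$S\ge\frac12\left(\frac{T\nu^2e^{-4J/M}}{72\pi e\,J^3(J+5\nu)^2}\right)^{(J-1)/2}.$$

The lemma follows because $72\pi e<625$. ∎

Choosing $J$ gives our main result.

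**Theorem 2.** *Suppose $\phi\le2$, $\nu\le T^{1/3}$ and $\min(D,M)\ge400$. For every strategy there is a sequence with $\gamma u_t=\phi$ and $d^{|\rho_t|}\le2$ for all $t$, on which its expected regret is at least $\Psi/625$.*

*If $D\le M$, this bound is $(T\nu^2)^{1/5}/625$, and the sequence also satisfies the volume condition of [4, Theorem 2]:*

$$10\Big(\frac1T\sum_\tau|\rho_\tau|\Big)^2\ln^2d\le\gamma u_t\le2.$$

*Proof.* Take $J=\lfloor\min(Y\Lambda,N)/100\rfloor$. Then $4\le J\le\log_d2$ and $J\ge\min(Y\Lambda,N)/125$.

The assumption $\nu\le T^{1/3}$ means $\nu\le D$. Also $\nu=\sqrt\phi\,M\le\sqrt2M$. Hence $J+5\nu\le8Y\Lambda$, and

$$625J^3(J+5\nu)^2\le\frac{(Y\Lambda)^5}{25},\qquad\frac{4J}M\le\frac\Lambda{25}.$$

The expression in parentheses in Lemma 9 is therefore at least

$$5(\Lambda-1)-5\ln\Lambda+\ln25-\frac\Lambda{25}\ \ge\ \Lambda,$$

where we used $\Lambda\ge1$ and $\ln\Lambda\le(\Lambda-1)/2+1/5$. The regret is at least

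$$\frac{J-1}2\Lambda-\ln2\ge\frac{J\Lambda}5\ge\frac\Psi{625}.$$

If $D\le M$, then $\Lambda=1$ and $|\rho_t|\ln d\le J\delta\le\sqrt\phi/100$, which gives the volume condition. ∎

**Corollary 1.** *If $\phi\le2$, $T^{-1/3}\le\nu\le T^{1/3}$ and $\min(D,M)\ge400$, then*

$$\mathcal R_T(\phi)=\Theta(\Psi).$$

*This holds with or without the restriction $d^{|\rho_t|}\le2$. Algorithm 1 attains it without knowing $T$ or $\phi$.*

*Proof.* Combine Theorems 1(c) and 2. Since $D^5\ge T^{1/3}$, we have $\ln T\le15(\ln Y+\Lambda)=O(\Psi)$. ∎

In particular, fix $\nu>0$ and let $T$ be large. The regret is $O(T^{1/5})$ on every grid. Once $\ln d\le\nu/D^2$, which is the condition $M\ge D$, no strategy improves on this by more than a constant factor.

## 7 Conclusions

In the model of [4], the benchmark and the regret rate can be improved together. With bounded fee returns, an LP can match every fixed liquidity profile up to $O(T^{1/5})$, however prices move. On fine grids the exponent $1/5$ is optimal, even with a known constant volume that meets the original profitability conditions. Under the assumptions of Corollary 1, we also found the order of the regret at longer horizons.

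Our constants are far from optimized, and we give no polynomial-time implementation of Algorithm 1. We do not determine the minimax regret for all caps outside $T^{-1/3}\le\nu\le T^{1/3}$. It would also be interesting to know how the exponent changes when a position earns partial fees in the step where the price leaves its range.
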